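\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\dist}{\operatorname{dist}}

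\title{The Bures--Wasserstein Fixed-Point Iteration Beyond the Condition Number: Exact Generic Rate and Linear Convergence for Covariance Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point iteration for the Bures--Wasserstein barycenter typically needs only a few steps, even on nearly singular matrices, while its guarantees degrade with the condition number $\kappa$ of the data.
We prove two convergence theorems for the unmodified iteration, started at the identity, whose rates depend on neither $\kappa$ nor the dimension.
First, for matrices with prescribed spectra and independent random eigenbases, we determine the rate: with high probability, every step multiplies the error matrix by an explicit scalar $\rho$, up to a relative error of order $n^{-1/2}$ for $n$ matrices.
The matrices may be singular, and the required $n$ depends on the shape of the spectra but not on the dimension.
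Second, for deterministic data we replace $\kappa$ by a congruence-invariant \emph{relative} condition number $\chi$, which ignores any ill-conditioning that the matrices share.
The iteration converges linearly at a rate depending only on $\chi$ when $\chi<28+16\sqrt3$, and an arbitrarily small fixed damping extends this to every $\chi$.
This covers sample covariance matrices of an arbitrary Gaussian population, as well as mutually comparable covariance operators in infinite dimension.
Finally, we show that in the worst case the iteration from the identity can leave the spectral interval of the data.
\end{abstract}

\section{Introduction}
We study the computation of barycenters in the Bures--Wasserstein (BW) geometry, the standard way of averaging Gaussian measures in optimal transport~\cite{AC11}, covariance operators in statistics~\cite{MPZ19}, and states in quantum information~\cite{BRT25}.
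The squared BW distance between positive semidefinite matrices is
\[
\B(R,S):=\Tr R+\Tr S-2\Tr\big(S^{1/2}RS^{1/2}\big)^{1/2}.
\]

\begin{problem}
Given nonzero positive semidefinite $d\times d$ matrices $R_1,\dots,R_n$, real or complex with $d\ge2$, and positive weights $w_i$ summing to one, find a minimizer $S_\star$ of
\[
f(S):=\frac12\sum_{i=1}^n w_i\,\B(R_i,S),\qquad S\ge0.
\]
We write $f_\star:=f(S_\star)$, $\alpha:=\min_i\lambda_{\min}(R_i)$, $\beta:=\max_i\lambda_{\max}(R_i)$ and $\kappa:=\beta/\alpha\in[1,\infty]$.
\end{problem}

\paragraph{A fast algorithm with slow guarantees.}
The method used in practice is the fixed-point (FP) iteration of \'Alvarez-Esteban et al.~\cite{ABCM16}, which is Riemannian gradient descent at unit step size~\cite{ZP19}:
\begin{equation}\label{eq:FP}
S_{t+1}=\K(S_t),\quad S_0=I,\qquad \K(S):=T(S)\,S\,T(S),\quad T(S):=\sum_i w_i\,(S^{-1}\#R_i).
\end{equation}
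Here $S^{-1}\#R=S^{-1/2}(S^{1/2}RS^{1/2})^{1/2}S^{-1/2}$ is the optimal transport map from $S$ to $R$.
Since $\K(cS)=\K(S)$, every scalar initialization gives the same $S_1=(\sum_iw_iR_i^{1/2})^2$.

Afham~\cite{Afh26} proved that clipping the eigenvalues to $[\alpha,\beta]$ after each step gives relative accuracy $\epsilon$ in $\kappa^{3/2}\log(1/\epsilon)$ steps, in any dimension.
In the experiments of that paper, however, the clip is inactive on the random ensembles, and $16$ steps reach machine precision at $\kappa=10^3$.
Brahmachari et al.~\cite{BRT25} report fast convergence even as the smallest eigenvalue tends to zero.
Accordingly, \cite{Afh26} ends with two questions.
Does the iteration from a scalar matrix stay in the interval $[\alpha I,\beta I]$?
And is the exponent of $\kappa$ smaller for generic data?

\paragraph{Two ways to be ill-conditioned.}
The nearly singular directions of the $R_i$ may be \emph{unrelated}, as in the random benchmarks of~\cite{ACGS21,Afh26}.
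They may also be \emph{shared}, as for estimates of one covariance matrix with a decaying spectrum.
We show that in both situations $\kappa$ is the wrong parameter, and we identify one that controls the convergence.

\subsection{Related Works}
\textbf{Rates for the BW barycenter.}
Convergence of~\eqref{eq:FP} for positive definite data is proved in~\cite{ABCM16,ZP19,BJL19}.
Linear rates with constants exponential in $d$ are given in~\cite{CMRS20,BRT25}, and for a family of Schatten analogues in~\cite{Sra26}.
The dimension was removed by shortening the step in~\cite{ACGS21} and by clipping in~\cite{Afh26}.
Those two papers also allow an averaged condition number, which is still infinite when every $R_i$ is singular.
The iteration is used for covariance operators in~\cite{MPZ19}.
There $\kappa$ is always infinite, so none of these rates applies.

\textbf{Iterative methods on random inputs.}
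Spectral gaps of quantum-expander type~\cite{Has07} explain the speed of operator scaling on random inputs~\cite{KLR21,FM20}, and our Hessian estimate plays the same role.
Ling~\cite{Lin23} analyzes the closely related power method for Procrustes alignment when the inputs are noisy copies of one signal.
Our random model has no planted signal.

\subsection{Our contributions}

\paragraph{1. The exact rate for generic ensembles.}
Fix the spectra and let the eigenbases be random:
\begin{equation}\label{eq:model}
R_i=U_i\operatorname{diag}(a_{i1}^2,\dots,a_{id}^2)\,U_i^*,\qquad a_{ij}\ge0,
\end{equation}
with $U_i$ independent Haar orthogonal or Haar unitary matrices.
After conditioning on the spectra, this includes all independent rotation-invariant ensembles, such as isotropic Wishart matrices of any rank.
Put
\begin{equation}\label{eq:rho}
\bar a:=\frac1d\sum_{i,j}w_ia_{ij},\qquad
\delta:=\frac1{\bar a}\Big(\sum_iw_i^2\|R_i\|\Big)^{1/2},\qquad
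\rho:=\frac1{\nu\,\bar a}\sum_iw_i\sum_{j,l=1}^d\frac{(a_{ij}-a_{il})^2}{2(a_{ij}+a_{il})},
\end{equation}
where $0/0:=0$, $\nu=d^2+d-2$ in the real case and $\nu=d^2-1$ in the complex case.
Let $\gamma:=1-\rho$.
Bounding each term with $j\ne l$ by $(a_{ij}+a_{il})/2$ shows that $\gamma\ge1/(d+1)$.

\begin{theorem}[Exact generic rate]\label{thm:random}
There is an absolute constant $C$ with the following property.
Let $0<\eps\le\gamma/2$ and $u\ge1$ satisfy $Cu\delta\le\gamma\eps$.
In the model~\eqref{eq:model}, with probability at least $1-e^{-du^2}$, the barycenter is unique and the iterates~\eqref{eq:FP} satisfy, for all $t\ge1$,
\begin{enumerate}
\item[(i)] $(1-\eps)\bar a^2I\le S_t\le(1+\eps)\bar a^2I$;
\item[(ii)] $\big\|(S_{t+1}-S_\star)-\rho\,(S_t-S_\star)\big\|_\F\le\eps\,\|S_t-S_\star\|_\F$;
\item[(iii)] $f(S_t)-f_\star\le\frac4\gamma(\rho+\eps)^{2(t-1)}\,(f(S_1)-f_\star)$.
\end{enumerate}
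\end{theorem}

Statement (ii) is two-sided: each step shrinks the error by a factor between $\rho-\eps$ and $\rho+\eps$.
For equal weights and a common spectrum, let $\theta:=\bar a/\|R_1\|^{1/2}$.
Then $n\gtrsim\theta^{-6}$ matrices suffice, and the iteration count is $O(\theta^{-1}\log(1/(\theta\epsilon)))$; see Section~\ref{sec:examples}.
The number $\theta$ is bounded below as soon as a fixed fraction of the eigenvalues is comparable to the largest one, and the others may vanish.
In this regime the generic exponent of $\kappa$ is zero.

\paragraph{2. Shared ill-conditioning is harmless.}
We say that an ensemble has \emph{relative condition number at most $\chi$} if, for some $\Sigma>0$ and scalars $c_i>0$,
\begin{equation}\label{eq:chi}
c_i\Sigma\le R_i\le\chi\,c_i\Sigma\qquad(i=1,\dots,n).
\end{equation}
The choice $\Sigma=I$ shows that $\chi=\kappa$ is always admissible.
Unlike $\kappa$, and unlike the BW metric itself, condition~\eqref{eq:chi} is invariant under all congruences $R_i\mapsto XR_iX^*$.
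The algorithm does not need to know $\Sigma$ or $\chi$.

\begin{theorem}[Convergence in terms of the relative condition number]\label{thm:rel}
Assume~\eqref{eq:chi}. In each of the following two cases there is $q<1$, independent of $\Sigma$, $d$, $n$ and the weights, such that
\begin{equation}\label{eq:lin}
f(S_{t+1})-f_\star\le q\,\big(f(S_t)-f_\star\big)\qquad\text{for all }t\ge1.
\end{equation}
\begin{enumerate}
\item[(a)] The $S_t$ are the unmodified iterates~\eqref{eq:FP} and $\chi<28+16\sqrt3\approx55.7$. Here $q=q(\chi)$, and one can take $q=(\chi-1)^2/5$ if $\chi\le2$.
\item[(b)] $\chi$ is arbitrary, $S_1=\K(I)$ and $S_{t+1}=(1-h)S_t+h\K(S_t)$ for a fixed $h\in(0,1)$, however close to $1$. Here $q=q(\chi,h)$.
\end{enumerate}
\end{theorem}

Part (a) applies with high probability to sample covariance matrices built from at least $2d$ Gaussian observations each, whatever the population covariance (Section~\ref{sec:examples}).
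Since nothing depends on $\Sigma$, the theorem also passes to infinite dimension.

\begin{cor}[Covariance operators]\label{cor:op}
Let $R_i$ and $\Sigma$ be injective positive trace-class operators on a separable Hilbert space that satisfy~\eqref{eq:chi}, and let $S_1=(\sum_iw_iR_i^{1/2})^2$.
In both cases of Theorem~\ref{thm:rel}, the transport maps from $S_t$ to $R_i$ exist as bounded operators, \eqref{eq:lin} holds, and $S_t$ converges geometrically in the BW distance to a barycenter.
\end{cor}

\paragraph{3. A negative result: the identity is not a safe initialization.}
The ceiling $\beta$ is never crossed, since $\K(S)\le\sum_iw_iR_i$.
By Theorem~\ref{thm:random}(i), generic ensembles with $\alpha\le(1-\eps)\bar a^2$ do not cross the floor either.
In the worst case, however, the first question of~\cite{Afh26} has a negative answer.

\begin{prop}\label{prop:exit}
For every $\epsilon>0$ there is a weighted ensemble of four real positive definite $3\times3$ matrices for which~\eqref{eq:FP} gives $\lambda_{\min}(S_2)<\epsilon\,\alpha$.
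\end{prop}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
& Algorithm & Data & Steps per digit\\
\midrule
\cite{CMRS20,BRT25} & unmodified & $\kappa<\infty$ & $\kappa^{O(d)}$\\
\cite{ACGS21} & small step & $\kappa<\infty$ & $O(\kappa^{5/2})$\\
\cite{Afh26} & clipped & $\kappa<\infty$ & $O(\kappa^{3/2})$\\
Theorem~\ref{thm:random} & unmodified & random eigenbases, any $\kappa$ & $O(1/\gamma)$\\
Theorem~\ref{thm:rel}(a) & unmodified & $\chi<28+16\sqrt3$, any $\kappa$ & $O_\chi(1)$\\
Theorem~\ref{thm:rel}(b) & damped & any $\chi$, any $\kappa$ & $O_{\chi,h}(1)$\\
\bottomrule
\end{tabular}
\caption{Linear convergence guarantees for the BW barycenter.}
\end{table}

\paragraph{Techniques.}
For generic data, $\K$ contracts in the Frobenius norm on a small operator-norm ball.
This does not keep the iterates in the ball, because the initial Frobenius error is typically $\sqrt d$ times larger than the operator-norm error.
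We therefore use the clipped iteration of~\cite{Afh26}, with a much narrower interval, as a proof device.
Its iterates are Lipschitz and equivariant functions of $(U_i)$.
Concentration of measure then forces them to be nearly scalar, so the clip never acts.
For Theorem~\ref{thm:rel} we give up bounding the eigenvalues of $S_t$ and bound those of the transport map $T(S_t)$ instead.
Harnack's inequality on a strip yields a contractive recursion for them, and a continuation argument turns the bound into a Polyak--{\L}ojasiewicz (PL) inequality.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the tools we use.
Sections~\ref{sec:random} and~\ref{sec:rel} prove Theorems~\ref{thm:random} and~\ref{thm:rel}, and Section~\ref{sec:examples} works out examples.
The appendices prove Proposition~\ref{prop:exit} and Corollary~\ref{cor:op}.

\section{Mathematical Preliminaries}\label{sec:prelim}
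Let $\mathbb H$ be the real vector space of self-adjoint $d\times d$ matrices, with $\la X,Y\ra=\Tr XY$.
We write $\|\cdot\|$ for the operator norm of a matrix or of a linear map on $\mathbb H$, $\|\cdot\|_\F$ for the Frobenius norm, and $\tau:=\frac1d\Tr$.
Let $\Pi$ be the orthogonal projection of $\mathbb H$ onto the traceless matrices, and $\spr(X):=\lambda_{\max}(X)-\lambda_{\min}(X)$.
The letters $C,c$ denote positive absolute constants that may change between occurrences.

\paragraph{Matrix means and inequalities.}
For $p\in[0,1]$ let $X\#_pY:=X^{1/2}(X^{-1/2}YX^{-1/2})^pX^{1/2}$, so that $\#=\#_{1/2}$.
This mean is monotone in both arguments, commutes with congruences, and is homogeneous of degrees $1-p$ and $p$~\cite{Bha07}.
It satisfies
\begin{equation}\label{eq:reit}
(X\#_aY)\#_s(X\#_bY)=X\#_{(1-s)a+sb}Y.
\end{equation}
We use a theorem of Ando~\cite{And87} for positive definite matrices, and an inequality of Araki and Yamagami~\cite{AY81} for $|X|=(X^*X)^{1/2}$:
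\begin{gather}
\log Y\le\log X\ \Longrightarrow\ X^{-1}\#Y\le I,\label{eq:ando}\\
\big\||X|-|Y|\big\|_\F\le\sqrt2\,\|X-Y\|_\F.\label{eq:AY}
\end{gather}

\paragraph{The objective.}
The function $f$ is convex, and $\nabla f(S)=\frac12(I-T(S))$ for $S>0$.
For positive definite data, $T(S)=I$ has a unique solution $S>0$, and the unit step satisfies~\cite{AC11,ABCM16,BJL19}
\begin{equation}\label{eq:descent}
f(\K(S))\le f(S)-\tfrac12\Tr\big[S(I-T(S))^2\big].
\end{equation}
We normalize the Hessian as $\cH_S:=4\nabla^2f(S)=-2\,\mathrm DT(S)$, a self-adjoint map on $\mathbb H$.
The proof of the next lemma uses the resolvent formula, as in~\cite{BJL18}.

\begin{lemma}\label{lem:hess}
If $0<aI\le S\le bI$, then
\[
b^{-1/2}T(I)\le T(S)\le a^{-1/2}T(I),\qquad b^{-3/2}\cH_I\le\cH_S\le a^{-3/2}\cH_I.
\]
Moreover, $\cH_I$ is the weighted average of $n$ maps. The $i$th multiplies the $(j,l)$ entry in the eigenbasis of $R_i$ by $2a_{ij}a_{il}/(a_{ij}+a_{il})$, where the $a_{ij}$ are the eigenvalues of $A_i:=R_i^{1/2}$.
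\end{lemma}
\begin{proof}
Let $G_{i,s}:=A_i(A_iSA_i+sI)^{-1}A_i$.
From $\sqrt x=\frac1\pi\int_0^\infty\frac{x}{x+s}\frac{ds}{\sqrt s}$ we get
\[
T(S)=\frac1\pi\sum_iw_i\int_0^\infty G_{i,s}\frac{ds}{\sqrt s},\qquad
\cH_S[X]=\frac2\pi\sum_iw_i\int_0^\infty G_{i,s}XG_{i,s}\frac{ds}{\sqrt s}.
\]
Each $G_{i,s}$ decreases with $S$, and $\Tr XGXG$ increases with $G\ge0$.
So $T(S)$ and $\cH_S$ decrease with $S$.
They are homogeneous of degrees $-1/2$ and $-3/2$, which gives the inequalities.
At $S=I$, use $\frac2\pi\int_0^\infty\frac{x^2y^2}{(x^2+s)(y^2+s)}\frac{ds}{\sqrt s}=\frac{2xy}{x+y}$.
\end{proof}

\paragraph{Probabilistic tools.}
Let $\G$ be $\mathrm{SO}(d)$ or $\mathrm U(d)$.
Replacing $\mathrm O(d)$ by $\mathrm{SO}(d)$ does not change the law of~\eqref{eq:model}.
Equip $\G^n$ with Haar measure and the metric $\dist(U,U')^2:=\sum_i\|U_i-U_i'\|_\F^2$.
Every $\Lambda$-Lipschitz function $g:\G^n\to\mathbb R$ satisfies
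\begin{equation}\label{eq:conc}
\PP\big(|g-\EE g|\ge s\big)\le2\exp(-cds^2/\Lambda^2).
\end{equation}
For $d\ge3$ this is~\cite[Thm.~5.17]{Mec19}.
For $d=2$ it follows by tensorizing the logarithmic Sobolev inequality of the compact connected group $\G$.

We also use Talagrand's comparison theorem~\cite[Sec.~8.6]{Ver18}.
Suppose that a centered random vector $Z$ in a Euclidean space satisfies $\PP(|\la y,Z\ra|\ge s)\le2e^{-s^2/b^2}$ for all unit vectors $y$ and all $s>0$; we call $Z$ \emph{$b$-subgaussian}.
Then $\EE N(Z)\le Cb\,\EE N(g)$ for every seminorm $N$, where $g$ is a standard Gaussian vector.

\section{The Exact Rate for Generic Ensembles}\label{sec:random}
In this section the data follow~\eqref{eq:model}.
Rescaling all the $R_i$ by one constant, we assume $\bar a=1$.
Then $\tau(T(I))=1$ and $\delta^2=\sum_iw_i^2\|A_i\|^2$.

\subsection{The Hessian is almost scalar on traceless matrices}

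\begin{lemma}\label{lem:expander}
We have $\EE\cH_I=\Id-\rho\Pi$, and $\PP\big(\|\cH_I-\EE\cH_I\|>C\delta v\big)\le e^{-dv^2}$ for all $v\ge1$.
\end{lemma}
A matrix Hoeffding inequality would lose a factor $\sqrt{\log d}$ here.
We avoid the loss by combining a group version of the Maurey--Pisier path argument~\cite{Pis86} with a moment comparison from~\cite{HT99,Pis12}.

\begin{proof}
\emph{The mean.}
The map $\EE\cH_I$ is self-adjoint and commutes with conjugation by $\G$, which acts irreducibly on the traceless matrices.
So it is scalar on them.
Also $\EE\cH_I[I]=\EE\sum_iw_iA_i=I$.
To find the scalar, compute the trace of $\cH_I$ from Lemma~\ref{lem:hess}, summing over all $(j,l)$ in the complex case and over $j\le l$ in the real case.
In the identity $\frac{2xy}{x+y}=\frac{x+y}2-\frac{(x-y)^2}{2(x+y)}$, the first term contributes $\dim\mathbb H$ and the second contributes $-\rho(\dim\mathbb H-1)$.
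Hence the scalar is $1-\rho$.

\emph{Reduction to tensor squares.}
Let $m_i:=\|A_i\|$ and $c_i:=w_im_i$, so that $\sum_ic_i^2=\delta^2$.
Let $b_{i,s}(x):=e^{s(1-m_i/x)}$ for $x>0$, and $b_{i,s}(0):=0$.
For $x,y\in[0,m_i]$ we have $0\le b_{i,s}(x)\le1$ and
\[
\frac{2xy}{x+y}=m_i\int_0^\infty b_{i,s}(x)\,b_{i,s}(y)\,2e^{-2s}ds.
\]
So $\cH_I$ is an average, over $s$, of maps $X\mapsto\sum_ic_iB_iXB_i$ with $B_i=b_{i,s}(A_i)$ and $\|B_i\|\le1$.
On the space of all complex matrices, such a map is $\cF(U)=\sum_ic_iB_i\otimes B_i^\top$.
We claim that $\EE\|\cF-\EE\cF\|\le C\delta$.

\emph{Decoupling.}
Let $V_i=e^{X_i}$ be further independent Haar matrices, where $X_i$ is the principal logarithm.
Thus $X_i^*=-X_i$ and $\|X_i\|\le\pi$.
The tuple $VU=(V_iU_i)_i$ is an independent copy of $U$.
For each $t$, the pair $(X,e^{tX}U)$ has the law of $(X,U)$.
Integrating $\frac d{dt}\cF(e^{tX}U)$ over $[0,1]$ therefore gives
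\[
\EE\|\cF-\EE\cF\|\le\EE\|\cF(VU)-\cF(U)\|\le2\,\EE\Big\|\sum_ic_iZ_i\otimes B_i^\top\Big\|,\qquad Z_i:=[X_i,B_i].
\]
Here the two terms of the derivative have equal norms, by transposing and swapping the tensor factors.

\emph{Comparison with Gaussians.}
Condition on $U$.
The $Z_i$ are then independent and self-adjoint.
The matrix $X_i$ has the law of $WX_iW^*$, with $W$ an independent Haar matrix.
For self-adjoint $Y$, the function $W\mapsto\la Y,[WX_iW^*,B_i]\ra$ is $4\pi\|Y\|_\F$-Lipschitz.
For $d\ge3$ it has mean zero, because $\EE_W[WX_iW^*]$ is scalar.
By~\eqref{eq:conc}, $Z_i$ is centered and $Cd^{-1/2}$-subgaussian.
For $d=2$ the same holds because $Z_i$ is bounded and symmetric.
By independence, the tuple $(Z_i)$ is $Cd^{-1/2}$-subgaussian as well.
Talagrand's theorem bounds the last expectation by $C\,\EE\|\Xi\|$, where
\[
\Xi:=\sum_ic_iG_i\otimes B_i^\top
\]
and the $G_i$ are independent GUE matrices with entries of variance $1/d$.

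By Wick's formula, every mixed moment $\EE\,\tau(G_{i_1}\cdots G_{i_{2d}})$ is nonnegative.
Also $|\tau(B_{i_1}^\top\cdots B_{i_{2d}}^\top)|\le1$.
Expanding the power, we obtain
\[
\EE\|\Xi\|^{2d}\le\EE\Tr\Xi^{2d}\le d^2\,\EE\,\tau\Big[\Big(\sum_ic_iG_i\Big)^{2d}\Big]=d^2\delta^{2d}\,\EE\,\tau(G_1^{2d})\le(C\delta)^{2d}.
\]
The last step is the standard bound $\EE\|G_1\|^{2d}\le C^{2d}$.
This proves the claim, and hence $\EE\|\cH_I-\EE\cH_I\|\le C\delta$.

\emph{Concentration.}
Replacing $U_i$ by $U_i'$ changes $B_i\otimes B_i^\top$ by at most $4\|U_i-U_i'\|_\F$ in norm.
By Cauchy--Schwarz, $\|\cH_I-\EE\cH_I\|$ is $4\delta$-Lipschitz in $U$, and~\eqref{eq:conc} finishes the proof.
\end{proof}

\subsection{Equivariant Lipschitz maps are almost scalar}
The next lemma converts stability in the Frobenius norm into control in the operator norm.
The same principle is used for convex multi-matrix models~\cite{Jek22}.
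For a single $V\in\G$ write $VU:=(VU_1,\dots,VU_n)$.

\begin{lemma}\label{lem:equi}
Let $\Omega\subseteq\G^n$ be closed, nonempty and invariant under all maps $U\mapsto VU$.
Let $Y:\Omega\to(\mathbb H,\|\cdot\|_\F)$ be $\Lambda$-Lipschitz and satisfy $Y(VU)=VY(U)V^*$.
Then for all $v\ge1$,
\[
\PP\big(U\in\Omega\text{ and }\spr Y(U)>C\Lambda v\big)\le e^{-dv^2}.
\]
\end{lemma}
\begin{proof}
For a unit vector $x$ let $g_x(U):=\inf_{U'\in\Omega}\{x^*Y(U')x+\Lambda\dist(U,U')\}$.
This function is $\Lambda$-Lipschitz on $\G^n$, equals $x^*Yx$ on $\Omega$, and satisfies $g_{Vx}(VU)=g_x(U)$.
Since $\G$ acts transitively on the sphere, $m:=\EE g_x$ does not depend on $x$.
Take a $\frac14$-net of the sphere with at most $9^{2d}$ points.
On $\Omega$ we have $\spr Y\le2\|Y-mI\|\le4\max_x|g_x-m|$, with the maximum over the net.
Apply~\eqref{eq:conc} and a union bound.
\end{proof}

\subsection{The clip never acts}
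For $0<r\le1/16$ define the convex set $\cB_r:=\{S\in\mathbb H:\|S-I\|\le r\}$ and the closed invariant event
\[
\Omega_r:=\big\{U:\ \|T(I)-I\|\le r,\ \ \|\cH_I-(\Id-\rho\Pi)\|\le r\big\}.
\]

\begin{lemma}\label{lem:linear}
There is an absolute constant $C_1\ge1$ such that, for $U,U'\in\Omega_r$ and $S,S'\in\cB_{4r}$,
\begin{align}
\|\K_U(S)-\K_U(S')-\rho\Pi(S-S')\|_\F&\le C_1r\,\|S-S'\|_\F,\label{eq:inS}\\
\|\K_U(S)-\K_{U'}(S)\|_\F&\le C_1\delta\dist(U,U').\label{eq:inU}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hess}, $\|T(S)-I\|\le Cr$ and $\|\cH_S-(\Id-\rho\Pi)\|\le Cr$ on $\cB_{4r}$.
With $T=T(S)$,
\[
\mathrm D\K(S)[X]=TXT-\tfrac12\big(\cH_S[X]\,ST+TS\,\cH_S[X]\big).
\]
Since $T$ and $ST$ are within $Cr$ of $I$ in operator norm, $\|\mathrm D\K(S)-\rho\Pi\|\le Cr$.
Integration along a segment gives~\eqref{eq:inS}.

Next, $(S^{1/2}R_iS^{1/2})^{1/2}=|\operatorname{diag}(a_{ij})_j\,U_i^*S^{1/2}|$.
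So~\eqref{eq:AY} gives
\[
\|T_U(S)-T_{U'}(S)\|_\F\le C\sum_iw_i\|A_i\|\,\|U_i-U_i'\|_\F\le C\delta\dist(U,U').
\]
As $S$, $T_U(S)$ and $T_{U'}(S)$ have bounded operator norms, \eqref{eq:inU} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\eps':=\eps/8$ and $r:=\eps'/C_1\le\gamma/16$.
Let $v:=C_2u$, with a large absolute constant $C_2$ fixed in Step~2.
By choosing the constant of the theorem last, we may assume that $\delta v/\gamma$ is at most any prescribed absolute multiple of $r$.

The matrix $T(I)=\sum_iw_iA_i$ is equivariant and $2\delta$-Lipschitz on $\G^n$, and $\tau(T(I))=1$.
Lemmas~\ref{lem:expander} and~\ref{lem:equi} therefore give $\PP(\Omega_r)\ge1-2e^{-dv^2}$.

\emph{Step 1: an auxiliary iteration.}
Let $\operatorname{clip}$ truncate eigenvalues to $[1-r,1+r]$.
It is the Frobenius projection onto $\cB_r$, so it is $1$-Lipschitz.
For $U\in\Omega_r$ define
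\[
\hat S_0:=I,\qquad Y_t:=\K_U(\hat S_t),\qquad\hat S_{t+1}:=\operatorname{clip}(Y_t).
\]
By~\eqref{eq:inS}, $\K_U$ is Lipschitz on $\cB_r$ with constant $\rho+\eps'\le1-\gamma/2$.
Together with~\eqref{eq:inU}, this shows by induction that every $Y_t$ is $(2C_1\delta/\gamma)$-Lipschitz on $\Omega_r$.
Every $Y_t$ is also equivariant.

\emph{Step 2: the spread is small at all times.}
Let $t_0:=\lceil\frac2\gamma\log(8\sqrt d)\rceil$.
Since $\gamma\ge1/(d+1)$, we have $t_0\le Cd^2$.
By Lemma~\ref{lem:equi}, outside an event of probability $(t_0+3)e^{-dv^2}$ we have $U\in\Omega_r$ and $\spr Y_t\le r/4$ for all $t\le t_0$.
Fix $C_2$ so that this probability is at most $e^{-du^2}$, and work on the complementary event.
For $t>t_0$, contraction gives
\[
\|Y_t-Y_{t_0}\|_\F\le(1-\gamma/2)^{t_0}\|\hat S_{t-t_0}-I\|_\F\le e^{-\gamma t_0/2}\,r\sqrt d\le r/8.
\]
Hence $\spr Y_t\le r/2$ for every $t\ge0$.

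\emph{Step 3: the normalized trace is close to one.}
Apply~\eqref{eq:inS} to $\hat S_t$ and $I$, and use $\tau\circ\Pi=0$ and $|\tau(X)|\le\|X\|_\F/\sqrt d$.
This gives $|\tau(Y_t)-\tau(\K(I))|\le\eps'r$.
Moreover, $\tau(\K(I))=1+\tau[(T(I)-I)^2]\in[1,1+r^2]$.
So $|\tau(Y_t)-1|\le r/2$.

With Step~2, this shows $Y_t\in\cB_r$ for all $t$.
The clip never acts, so $\hat S_t=S_t$, which proves (i).

\emph{Step 4: the limit.}
By contraction, $S_t$ converges to some $S_\star\in\cB_r$ with $\K(S_\star)=S_\star$.
Since $T(S_\star)>0$, this forces $T(S_\star)=I$.
By Lemma~\ref{lem:hess}, $\frac\gamma2\Id\le\cH_S\le2\,\Id$ on $\cB_r$.
So $S_\star$ is the unique minimizer of the convex function $f$, and
\begin{equation}\label{eq:quad}
\tfrac{\gamma}{16}\|S-S_\star\|_\F^2\le f(S)-f_\star\le\tfrac14\|S-S_\star\|_\F^2\qquad(S\in\cB_r).
\end{equation}

\emph{Step 5: the rate.}
Fix $t\ge1$, and let $E_t:=S_t-S_\star$ and $E_t^0:=E_t-\Pi E_t$.
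Choose $s>0$ such that $D:=sS_{t-1}-S_\star$ is traceless.
Then $sS_{t-1}\in\cB_{4r}$ and $\K(sS_{t-1})=S_t$, so~\eqref{eq:inS} gives $\|E_t-\rho D\|_\F\le\eps'\|D\|_\F$.
Hence
\[
\|E_t^0\|_\F\le\eps'\|D\|_\F\qquad\text{and}\qquad(\rho-\eps')\|D\|_\F\le\|E_t\|_\F.
\]
It follows that $(\rho-\eps')\|E_t^0\|_\F\le\eps'\|E_t\|_\F$, and so $\rho\|E_t^0\|_\F\le2\eps'\|E_t\|_\F$.
One more use of~\eqref{eq:inS} yields
\[
\|E_{t+1}-\rho E_t\|_\F\le\|E_{t+1}-\rho\Pi E_t\|_\F+\rho\|E_t^0\|_\F\le3\eps'\|E_t\|_\F.
\]
This proves (ii), and (iii) follows from (ii) and~\eqref{eq:quad}.
\end{proof}

\section{Convergence Governed by the Relative Condition Number}\label{sec:rel}
Assume~\eqref{eq:chi} and let $s:=\sum_iw_i\sqrt{c_i}$.
Replacing $(R_i,w_i)$ by $(s^2R_i/c_i,\ w_i\sqrt{c_i}/s)$ leaves $T$, $\K$ and $f-f_\star$ unchanged.
After rescaling $\Sigma$ we may therefore assume
\[
\Sigma\le R_i\le k^2\Sigma,\qquad k:=\sqrt\chi.
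\]
For $S>0$ write $Q(S):=S^{-1}\#\Sigma$ and $T_i(S):=S^{-1}\#R_i$.
By monotonicity, $Q\le T_i\le kQ$, and so $Q\le T\le kQ$.

\subsection{An extrapolation inequality}
The matrices
\[
N:=(S^{1/2}\Sigma S^{1/2})^{1/2},\qquad M:=\sum_iw_i(S^{1/2}R_iS^{1/2})^{1/2}
\]
satisfy $N\le M\le kN$ and $M^2=S^{1/2}\K(S)S^{1/2}$.
If we could square $N\le M$, we would obtain the floor $\K(S)\ge\Sigma$, which is false in general.
The next lemma shows that the inequality can still be raised to some power above one, at the price of a constant.
It is a quantitative statement in the spirit of \v Sne\u\i berg's extrapolation theorem~\cite{Sne74}.

\begin{lemma}\label{lem:extra}
Let $\eta\in(0,1)$ be such that $\sigma:=k-\frac{k-1}{\cos(\pi\eta/2)}>0$.
Then for every $S>0$,
\[
\K(S)\le k^2\Sigma\qquad\text{and}\qquad Q(S)\,\#_\eta\,\Sigma\le\sigma^{-2}k^{1-\eta}\ T(S)\,\#_\eta\,\K(S).
\]
\end{lemma}
\begin{proof}
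Each $M_i:=(S^{1/2}R_iS^{1/2})^{1/2}$ satisfies $M_i^2\le k^2N^2$, that is, $\|M_iN^{-1}\|\le k$.
Hence $\|MN^{-1}\|\le k$, which is the first claim.

Let $X(\zeta):=N^{\zeta-1/2}MN^{-\zeta-1/2}$.
This function is holomorphic and bounded on the strip $|\operatorname{Re}\zeta|\le\frac12$.
Its norm on the boundary is $\|MN^{-1}\|$, so $\|X(\zeta)\|\le k$ throughout the strip.
For a unit vector $x$, the function $g(\zeta):=k-\operatorname{Re}\,x^*X(\zeta)x$ is therefore nonnegative and harmonic.
We have $g(0)\le k-1$ because $M\ge N$.
We also have $g(\eta/2)=g(-\eta/2)$ because $X(-\eta/2)=X(\eta/2)^*$.

The map $\zeta\mapsto\tan(\pi\zeta/2)$ takes the open strip onto the unit disc, and takes $\pm\eta/2$ to $\pm y$ with $y:=\tan(\pi\eta/4)$.
The average of the Poisson kernels at $y$ and $-y$ is
\[
\frac{(1-y^2)(1+y^2)}{(1+y^2)^2-4y^2\cos^2\phi}\le\frac{1+y^2}{1-y^2}=\frac1{\cos(\pi\eta/2)}.
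\]
So $g(\eta/2)\le(k-1)/\cos(\pi\eta/2)$, that is, $\operatorname{Re}\,x^*X(\eta/2)x\ge\sigma$.
It follows that $X(\eta/2)^*X(\eta/2)\ge\sigma^2I$, or equivalently $MN^{\eta-1}M\ge\sigma^2N^{1+\eta}$.

Since $M\le kN$, the L\"owner--Heinz inequality gives $M^{\eta-1}\ge k^{\eta-1}N^{\eta-1}$.
Therefore
\[
M^{1+\eta}=M\,M^{\eta-1}M\ge k^{\eta-1}\sigma^2N^{1+\eta}.
\]
With $p:=(1+\eta)/2$, conjugation by $S^{-1/2}$ turns this into $S^{-1}\#_p\K(S)\ge k^{\eta-1}\sigma^2\,S^{-1}\#_p\Sigma$.
By~\eqref{eq:reit} and $S^{-1}\#\K(S)=T(S)$, this is the second claim.
\end{proof}

\subsection{The transport maps stay bounded}

\begin{lemma}\label{lem:bounded}
In both cases of Theorem~\ref{thm:rel} there is $L\ge k$, depending only on $\chi$ and $h$, such that
\[
k^{-1}I\le T(S_t)\le LI\qquad\text{for all }t\ge1.
\]
In case (a) one can take $L=(k/\sigma)^{2/(3\eta-1)}$ for any $\eta\in(\frac13,1)$ with $\sigma>0$.
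\end{lemma}
\begin{proof}
Write $Q_t:=Q(S_t)$.
In both cases Lemma~\ref{lem:extra} gives $S_t\le k^2\Sigma$ for $t\ge1$.
Hence $T(S_t)\ge Q_t\ge k^{-1}I$.
At the first step, $S_1^{1/2}=\sum_iw_iR_i^{1/2}\ge\Sigma^{1/2}$, so $\log S_1\ge\log\Sigma$.
By~\eqref{eq:ando}, $Q_1\le I$.

\emph{Case (a).}
An exponent $\eta>\frac13$ with $\sigma>0$ exists exactly when $k\cos(\pi/6)>k-1$.
This means $k<4+2\sqrt3$, which is the hypothesis on $\chi$.
We show by induction that $k\|Q_t\|\le L$.
This holds for $t=1$, because $\sigma\le1$ implies $L\ge k$.

Suppose it holds for $t$.
Inserting $Q_t\ge k^{-1}I$ and $T(S_t)\le LI$ in Lemma~\ref{lem:extra} gives
\[
\Sigma^\eta\le b^\eta S_{t+1}^\eta,\qquad b^\eta:=\sigma^{-2}(k^2L)^{1-\eta}.
\]
So $\log\Sigma\le\log(bS_{t+1})$, and~\eqref{eq:ando} yields
\[
k\|Q_{t+1}\|\le k\sqrt b=(k/\sigma)^{1/\eta}L^{(1-\eta)/(2\eta)}=L.
\]

\emph{Case (b).}
Fix any $\eta>0$ with $\sigma>0$, and put $p:=(1+\eta)/2$ and $Y:=S_{t+1}$.
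Since $Y\ge(1-h)S_t$ and $Y\ge h\K(S_t)$, Lemma~\ref{lem:extra} gives
\[
Y^{-1}\#_p\Sigma\le(1-h)^{p-1}\,Q_t\#_\eta\Sigma\le b\,\|Q_t\|^{1-\eta}\,Y^\eta
\]
for a constant $b=b(\chi,h)$.
Apply $Y^{-1}\#_{1/(2p)}(\cdot)$ to both sides.
By~\eqref{eq:reit} the left side becomes $Q_{t+1}$, while $Y^{-1}\#_{1/(2p)}Y^\eta=I$.
Thus
\[
\|Q_{t+1}\|\le b^{1/(1+\eta)}\|Q_t\|^{(1-\eta)/(1+\eta)}.
\]
By induction $\|Q_t\|\le\max\{1,b^{1/(2\eta)}\}$, and $T(S_t)\le kQ_t$ concludes the proof.
\end{proof}

\subsection{A PL inequality without a spectral floor}

\begin{lemma}\label{lem:PL}
Let $\Gamma:=(k+1)^2/(4k)$. Suppose that $T:=T(S)$ satisfies $k^{-1}I\le T\le LI$ with $L\ge1$.
Then $\frac12\Tr[S(I-T)^2]\ge\mu\,(f(S)-f_\star)$, where
\[
\mu:=\max\Big\{\frac1{\Gamma k\,(kL)^{2\Gamma+1}},\ \ 1-\Big(\frac{k-1}{k+1}\Big)^2\big(1+\|I-T\|\big)\Big\}.
\]
\end{lemma}
\begin{proof}
\emph{The inverse Hessian.}
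At any $Y>0$ define $\cN_Y[Z]:=\frac12\big(T(Y)^{-1}ZY+YZ\,T(Y)^{-1}\big)$.
We claim that
\begin{equation}\label{eq:invH}
\cN_Y\le\cH_Y^{-1}\le\Gamma\,\cN_Y.
\end{equation}
Write $T_i=T_i(Y)$.
Differentiating $Y=T_i^{-1}R_iT_i^{-1}$ shows that $\cH_Y=\sum_iw_i\cN_i^{-1}$, where $\cN_i$ is defined like $\cN_Y$ with $T_i$ in place of $T(Y)$.
On the space of all matrices, $\cN_i^{-1}$ is the harmonic mean of the positive operators $Z\mapsto T_iZY^{-1}$ and $Z\mapsto Y^{-1}ZT_i$.
Joint concavity of the harmonic mean gives $\cH_Y\le\cN_Y^{-1}$.

In the other direction, operator convexity of the inverse gives $\cH_Y^{-1}\le\sum_iw_i\cN_i$.
Since $\la Z,\cN_iZ\ra=\Tr[YZT_i^{-1}Z]$, it remains to check that $\sum_iw_iT_i^{-1}\le\Gamma\,T(Y)^{-1}$.
This is the Kantorovich inequality: after a congruence that makes $Q(Y)=I$, use $x^{-1}\le(1+k-x)/k\le\Gamma x^{-1}$ on $[1,k]$.

\emph{A path to the barycenter.}
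Let $\Delta:=I-T$ and $P_s:=T+s\Delta$ for $s\in[0,1]$.
These matrices commute with each other.
The equation $T(Y_s)=P_s$ has a unique solution $Y_s>0$, because it says that $P_s^{1/2}Y_sP_s^{1/2}$ is the barycenter of the matrices $P_s^{-1/2}R_iP_s^{-1/2}$.
Thus $Y_0=S$ and $Y_1=S_\star$.
By the implicit function theorem the path is smooth, with $\dot Y_s=-2\cH_{Y_s}^{-1}\Delta$.
Put
\[
\varphi(s):=\la\Delta,\cN_{Y_s}\Delta\ra=\Tr[Y_s\Delta^2P_s^{-1}],\qquad J:=\int_0^1(1-s)\varphi(s)\,ds.
\]
Since $\nabla f(Y_s)=\frac12(1-s)\Delta$, inequality~\eqref{eq:invH} gives
\begin{equation}\label{eq:gapJ}
f(S)-f_\star=\int_0^1(1-s)\la\Delta,\cH_{Y_s}^{-1}\Delta\ra\,ds\le\Gamma J.
\end{equation}

\emph{First bound on $J$.}
Let $m(s):=\|\Delta P_s^{-1}\|$.
We have
\[
\varphi'(s)=-2\la\Delta^2P_s^{-1},\cH_{Y_s}^{-1}\Delta\ra-\Tr[Y_s\Delta^3P_s^{-2}].
\]
By Cauchy--Schwarz and~\eqref{eq:invH}, the first term is at most $2\Gamma\,\Tr[Y_s\Delta^4P_s^{-3}]^{1/2}\varphi^{1/2}\le2\Gamma m\varphi$.
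The second is at most $m\varphi$.
The function $x\mapsto\frac{1-x}{x+s(1-x)}$ is monotone and has the sign of $1-x$, and its integral over $s\in[0,1]$ is $-\log x$.
Evaluating it at $x=1/k$ and $x=L$ gives $\int_0^1m\le\log(kL)$.
Gr\"onwall's inequality and $\varphi(0)\le k\Tr[S\Delta^2]$ now yield
\[
J\le\tfrac12\,k\,(kL)^{2\Gamma+1}\Tr[S\Delta^2].
\]

\emph{Second bound on $J$.}
Write $\cH_{Y_s}^{-1}=\cN_{Y_s}+\mathcal E_s$, so that $0\le\mathcal E_s\le(\Gamma-1)\cN_{Y_s}$.
Let $\psi(s):=(1-s)^2\Tr[Y_s\Delta^2]$.
Using $P_s+(1-s)\Delta=I$, and then Cauchy--Schwarz for $\mathcal E_s$,
\[
-\psi'(s)=2(1-s)\varphi(s)+2(1-s)^2\la\Delta^2,\mathcal E_s\Delta\ra\ge2(1-s)\varphi(s)\big(1-(\Gamma-1)\|\Delta\|\big).
\]
Integration gives $\frac12\Tr[S\Delta^2]\ge(1-(\Gamma-1)\|\Delta\|)\,J$.

Combine each of the two bounds with~\eqref{eq:gapJ}, noting that $\frac{\Gamma-1}\Gamma=\big(\frac{k-1}{k+1}\big)^2$.
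The second bound is needed only when its coefficient is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Set $h=1$ in case (a).
Convexity of $f$ and~\eqref{eq:descent} give
\[
f(S_{t+1})\le f(S_t)-\tfrac h2\Tr\big[S_t(I-T(S_t))^2\big].
\]
By Lemmas~\ref{lem:bounded} and~\ref{lem:PL}, \eqref{eq:lin} holds with $q=1-h/(\Gamma k(kL)^{2\Gamma+1})$.

In case (a) with $\chi\le2$, take $\eta=\frac23$.
Then $\sigma=2-k$ and $L=k^2/(2-k)^2$, and $1+\|I-T(S_t)\|\le L$.
The second value of $\mu$ gives the contraction factor
\[
\Big(\frac{k-1}{k+1}\Big)^2L=(\chi-1)^2\Big(\frac{k}{(k+1)^2(2-k)}\Big)^2\le\frac{(\chi-1)^2}{16(2-\sqrt2)^2}\le\frac{(\chi-1)^2}5.\qedhere
\]
\end{proof}

\section{Examples and Comparison with Published Experiments}\label{sec:examples}

\paragraph{A common spectrum.}
Take $w_i=1/n$, one spectrum for all $i$, and $\theta:=\bar a/\|A_1\|\ge1/d$.
Then $\delta=1/(\theta\sqrt n)$.
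From $\frac{2xy}{x+y}\ge xy/\|A_1\|$ we get $\rho\le\frac{d^2}{d^2-1}(1-\theta)$, and so $\gamma\ge\theta-d^{-2}\ge\theta/2$.
Theorem~\ref{thm:random} thus applies with $\eps=\gamma/2$ once $n\ge Cu^2\theta^{-6}$.
For larger $n$ one can take $\eps=Cu/(\theta^2\sqrt n)$.
As $d\to\infty$, formula~\eqref{eq:rho} gives the following values.
\begin{itemize}
\item For eigenvalues equally spaced in $[0,\beta]$, the singular limit of the benchmark in~\cite{ACGS21}, $\rho=\frac{17}5-\frac{24}5\ln2\approx0.073$.
\item If a fraction $s$ of the eigenvalues equals $\beta$ and the rest equal $\alpha$, then $\rho\le1-s$ for every $\kappa$.
\item For eigenvalues equally spaced on a logarithmic scale, $\gamma\sim8\ln2/\ln\kappa$ as $\kappa\to\infty$.
\end{itemize}

\paragraph{The two-dimensional benchmark.}
Figure~1(a) of~\cite{Afh26} uses $d=2$, $\kappa=100$ and Haar eigenbases.
For real matrices, \eqref{eq:rho} gives $\rho=81/242$.
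This predicts a factor $\rho^2\approx0.11$ per step in the objective, and so about $16$ steps to double precision.
The reported median is $16$.
That experiment has only $n=5$ matrices, so the agreement is an illustration and is not implied by the theorem.

\paragraph{Sample covariance matrices.}
Let each $R_i$ be the empirical second-moment matrix of $m\ge2d$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, for any $\Sigma>0$.
By~\cite[Thm.~II.13]{DS01}, with probability at least $1-2ne^{-ms^2/2}$, the eigenvalues of all the matrices $(\Sigma^{-1/2}R_i\Sigma^{-1/2})^{1/2}$ lie within $\sqrt{d/m}+s$ of $1$.
Taking $s=0.04$ gives $\chi\le49$.
So with probability at least $1-2ne^{-m/1250}$, the unmodified iteration contracts the objective gap by an absolute constant at each step.
If $m\ge Cd$, taking $s=\sqrt{d/m}$ gives $q=O(d/m)$ with probability at least $1-2ne^{-d/2}$.

\paragraph{Invariant matrix projections.}
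The iteration of~\cite{BRT25} for projecting $R$ onto the matrices fixed by a finite group $\{U_g\}$ is~\eqref{eq:FP} for the ensemble $(U_gRU_g^*)$.
Theorem~\ref{thm:rel} therefore applies whenever $\Sigma\le R\le\chi\Sigma$ for some invariant $\Sigma>0$.
For the fidelity of coherence, $\chi$ can be taken to be the condition number of $R$ after diagonal rescaling.

\section{Conclusion}
The speed of the FP iteration on ill-conditioned data has two provable explanations.
When the eigenbases are unrelated, the rate is the spectral average~\eqref{eq:rho}, which is insensitive to the smallest eigenvalues.
When the ill-conditioning is shared, it cancels from the transport maps, and only the relative condition number remains.

The results have two limitations.
We have not optimized the number of matrices required in Theorem~\ref{thm:random}, and the generic rate for very small $n$ remains open.
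In Theorem~\ref{thm:rel}, our value of $q$ is realistic for $\chi\le2$, but it is extremely close to $1$ near the threshold of part (a) and for large $\chi$ in part (b).
We do not know whether damping is necessary beyond that threshold.

\appendix
\section{The Iteration from the Identity Exits the Spectral Interval}
Exits from adversarial starting points are known~\cite{ACGS21,Afh26}.
We show that one extra dimension lets the first step from the identity produce such a starting point.

\begin{proof}[Proof of Proposition~\ref{prop:exit}]
\emph{A planar exit.}
For $m>1$ let
\[
H_1:=\begin{pmatrix}m&0\\m^2-1&m\end{pmatrix},\qquad H_2:=I,\qquad R_i:=H_iH_i^\top,\qquad w:=\Big(\frac1m,1-\frac1m\Big).
\]
The singular values of $H_1$ are $m^2$ and $1$, so $\lambda_{\min}(R_i)=1$ for both $i$.
The formula for the square root of a $2\times2$ matrix gives
\[
(S^{-1}\#R_i)\,S^{1/2}=\frac{R_iS^{1/2}+\sqrt{\det R_i}\ \operatorname{adj}(S^{1/2})}{\big(\Tr R_iS+2\sqrt{\det R_iS}\big)^{1/2}}.
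\]
This tends to the Cholesky factor $H_i$ as $S/\|S\|\to e_1e_1^\top$.
Then $\K(S)\to HH^\top$ with $H:=w_1H_1+w_2H_2$.
Since $\det H\le4$ and $\|H\|\ge m-1/m$, we can fix $m$ with $\lambda_{\min}(HH^\top)<\epsilon$.
We then fix a large multiple $y$ of $e_1$ such that $S:=(yy^\top+\sum_iw_iR_i^{1/2})^2$ satisfies $\lambda_{\min}(\K(S))<\epsilon$.

\emph{Reaching $S$ from the identity.}
For large $\ell$ define four $3\times3$ matrices, with weights $w_i/2$:
\[
\tilde R_{i,\pm}:=(E_\pm D_iE_\pm^\top)^2,\qquad D_i:=\ell\oplus R_i^{1/2},\qquad E_\pm:=\begin{pmatrix}1&0\\\pm y/\sqrt\ell&I\end{pmatrix}.
\]
As $\ell\to\infty$ we have $E_\pm\to I$, and so $\lambda_{\min}(\tilde R_{i,\pm})\to1$.
The off-diagonal blocks cancel in the average of the square roots, so the first iterate is exactly $\tilde S_1=\ell^2\oplus S$.
By congruence invariance,
\[
\tilde S_1^{-1}\#\tilde R_{i,\pm}=E_\pm\Big[\big(E_\pm^{-1}\tilde S_1^{-1}E_\pm^{-\top}\big)\#\big(D_iE_\pm^\top E_\pm D_i\big)\Big]E_\pm^\top.
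\]
Both $\tilde S_1^{1/2}E_\pm^{-1}\tilde S_1^{-1/2}$ and $E_\pm^\top E_\pm$ tend to $I$.
So the two arguments of the mean lie within factors $1\pm o(1)$ of $\tilde S_1^{-1}$ and $D_i^2$ in the L\"owner order.
By monotonicity, $\tilde S_1^{-1}\#\tilde R_{i,\pm}\to1\oplus(S^{-1}\#R_i)$.

The sign symmetry makes the weighted average of these maps exactly block diagonal.
Hence $\tilde S_2$ is block diagonal, and its lower block tends to $\K(S)$.
Taking $\ell$ large proves the claim.
\end{proof}

\section{Covariance Operators}

\begin{proof}[Proof of Corollary~\ref{cor:op}]
Normalize as in Section~\ref{sec:rel}.
Let $P_m$ be the projection onto the first $m$ eigenvectors of $\Sigma$.
The matrices $R_i^{(m)}:=P_mR_iP_m$ satisfy~\eqref{eq:chi} on the range of $P_m$, and converge to $R_i$ in trace norm.
Let $S_t^{(m)}$ be their iterates, extended by zero, and let $f^{(m)}$ be their objective.

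We show by induction that $S_t$ is well defined and injective, and that $S_t^{(m)}\to S_t$ in trace norm.
For $t=1$ this follows from continuity of the square root from the trace norm to the Hilbert--Schmidt norm.

Assume the statement for $t$.
By Lemma~\ref{lem:bounded}, the transport maps $T_i^{(m)}$ from $S_t^{(m)}$ to $R_i^{(m)}$, extended by the identity, lie between $k^{-1}I$ and $kLI$.
Any weak limit point $T_i$ obeys the same bounds and satisfies
\[
S_t^{1/2}T_iS_t^{1/2}=(S_t^{1/2}R_iS_t^{1/2})^{1/2}.
\]
As $S_t$ is injective, this determines $T_i$ and gives $T_iS_tT_i=R_i$.
So $T_i^{(m)}(S_t^{(m)})^{1/2}\to T_iS_t^{1/2}$ weakly in the Hilbert--Schmidt class.
The squared norms $\Tr R_i^{(m)}$ tend to $\Tr R_i$, so the convergence is strong.
Hence $S_{t+1}^{(m)}\to S_{t+1}$ in trace norm.
The operator $S_{t+1}$ is injective because $\sum_iw_iT_i\ge k^{-1}I$.

By the triangle inequality for the BW distance, $\sqrt{f^{(m)}}\to\sqrt f$ uniformly.
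Replacing $S$ by $P_mSP_m$ does not increase $f^{(m)}$, so the finite-dimensional minima converge to $\inf f$.
Thus~\eqref{eq:lin} passes to the limit.

Finally, in finite dimension, convexity of $\B(S_t,\cdot)$ and~\eqref{eq:descent} give
\[
\B(S_t,S_{t+1})\le\B(S_t,\K(S_t))=\Tr\big[S_t(I-T(S_t))^2\big]\le2\,(f(S_t)-f_\star).
\]
This bound also passes to the limit.
So the steps have geometrically decreasing lengths in the BW metric, which is complete on positive trace-class operators.
The limit of $S_t$ minimizes $f$ by continuity.
\end{proof}

\end{document}
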